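# Classes, Margin and Noise Rates: The Optimal Polynomial-Time Mistake Bound Under Noisy Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many mistakes a polynomial-time learner must make in multiclass linear classification when its bandit feedback is flipped at random. For $T$ rounds, $K$ classes, a comparator of squared norm $D$, flip rates $\rho_0,\rho_1$ and $\beta=1-\rho_0-\rho_1$, the answer is

$$\Phi=\min\left\{T,\ \max\left\{\sqrt{\frac{KDT}{\beta}},\ \left(KD\min\{K,D\}\,\frac{\rho_0(1-\rho_0)}{\beta^2}\,T^2\right)^{1/3}\right\}\right\}.$$

We give a linear-time algorithm that makes $O(R_H+\Phi\log K)$ mistakes, where $R_H$ is the hinge loss of the comparator. Under the Learning With Errors assumption, we prove that every polynomial-time learner makes $T^{-\epsilon}\Phi$ mistakes on some separable sequence. This holds for every fixed $\epsilon>0$, all noise rates, and all $K,D$ between $T^\epsilon$ and $T$. The polynomial dependence on all parameters is thus settled simultaneously.

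## 1 Introduction

In applications such as advertising and recommendation, a multiclass classifier learns only whether its own prediction was right. Banditron [12] adapts the Perceptron to this feedback and makes $O(\sqrt{KDT})$ mistakes on separable data. SOBA [4] and Gaptron [11] obtain regret of order $\sqrt T$ against surrogate losses on general data. With unlimited computation, $\tilde O(KD)$ mistakes suffice on separable data [7]. Beygelzimer et al. [5] obtain a bound independent of $T$ efficiently, but it is superpolynomial in $K$ and $D$.

These works take the feedback to be correct. Agarwal and Manwani [1] let it be flipped at random. Their algorithm, RCNBF, combines Banditron with an unbiased estimator of the kind used in [14]. They prove an $O(\sqrt T)$ bound when both flip rates are $O(\sqrt{D/T})$, and an $O(T^{2/3}/\beta)$ bound in general. At constant noise, their theorem contains a term of order $(K^2D)^{1/3}T^{2/3}$. So noise changes the exponent of $T$, and it also replaces $KD$ by $K^2D$. They give no lower bound.

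The closest published hardness results do not decide whether these losses are necessary. For noise-free feedback, [5] proves NP-hardness of an offline consistency problem and a lower bound for a restricted family of learners. For binary labels with random noise, Diakonikolas et al. [8] show that efficient statistical query learners pay quadratically in the inverse accuracy, and they ask for hardness by reduction.

In this paper, we show that the correct replacement for $KD$ is $KD\min\{K,D\}$. Our lower bound hides many rare classes at once, each with its own lattice secret. Learning some of them does not help with the others. Encoding lattice decryption by quadratic threshold functions is due to Klivans and Sherstov [13], and related reductions for halfspaces appear in [9, 17]. We also use the change-of-measure argument for bandits [3], the costly-exploration tradeoff of partial monitoring [6], and simulation by rewinding [10].

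**Key Contributions:**

1. We propose an algorithm with mistake bound $O(R_H+\Phi\log K)$. For example, at constant noise with $K=T^{0.5}$ and $D=T^{0.1}$, we have $\Phi=\Theta(T^{0.9})$, while the bound of [1] exceeds $T$.
2. We prove a matching lower bound, jointly in $T,K,D,\rho_0,\rho_1$, for all polynomial-time learners.
3. We show that RCNBF, once retuned, is optimal on separable data when $K\le D$. We also locate the noise level at which the noise-free rate is lost.

## 2 Multiclass Classification

The examples $(\mathbf x^t,y^t)\in\mathbb R^d\times[K]$, $t\in[T]$, are fixed in advance, with $\|\mathbf x^t\|\le1$ and $K\ge2$. A matrix $W\in\mathbb R^{K\times d}$ with rows $\mathbf w_j$ has hinge loss

$$L_H(W,(\mathbf x,y))=\max_{j\ne y}\,[1-\mathbf w_y\cdot\mathbf x+\mathbf w_j\cdot\mathbf x]_+ .$$

We compare with a matrix $W^*$ satisfying $\|W^*\|_F^2\le D$, where $D\ge1$. Its total hinge loss is $R_H$. The sequence is *separable* if some such $W^*$ has $R_H=0$.

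### Online Multiclass Classification: Noisy Bandit Feedback Case

In round $t$ the learner sees $\mathbf x^t$ and predicts $\tilde y^t$. The true feedback is $f^t=\mathbb I[\tilde y^t=y^t]$. The learner receives $f^t_\rho$, obtained by flipping $f^t$ independently with probability $\rho_{f^t}$. The number of mistakes is $M=\sum_t(1-f^t)$. We write

$$\beta=1-\rho_0-\rho_1>0,\qquad V=\frac{\rho_0(1-\rho_0)}{\beta^2},\qquad \kappa=\min\{K,D\},$$

so that

$$\Phi=\min\Big\{T,\ \max\big\{\sqrt{KDT/\beta},\ (KD\kappa VT^2)^{1/3}\big\}\Big\}.$$

The learner knows $T,K,d,D,\rho_0,\rho_1$. The estimator of [1] is $h(f_\rho)=(f_\rho-\rho_0)/\beta$. All proofs are in the appendix.

**Lemma 1.** *We have $|h|\le1/\beta$, $\ \mathbb E[h\mid f]=f$, and $\mathbb E[h^2\mid f]\le V+f/\beta$.*

### Polynomial-Time Learners

A *polynomial-time learner* is any randomized algorithm whose running time is polynomial in $T,K,d$ and the length of its input. It need not use linear hypotheses. In the lower bound, the noise rates are rationals of at most $T$ bits.

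Let $\chi$ be the distribution on $\{-n,\dots,n\}$ with $\chi(e)\propto\exp(-e^2/2n)$. For a modulus $Q$, the *LWE oracle* draws a secret $\mathbf s\sim\chi^n$ once. It then returns independent pairs $(\mathbf a,\ \mathbf a\cdot\mathbf s+e\bmod Q)$, with $\mathbf a$ uniform in $\mathbb Z_Q^n$ and $e\sim\chi$. The *uniform oracle* returns uniform elements of $\mathbb Z_Q^{n+1}$.

**Assumption (LWE).** *For every polynomially bounded modulus $Q(n)\ge n^3$, circuits of size polynomial in $n$ distinguish the two oracles with advantage $o(1)$.*

This is the usual decisional assumption [16], in the short-secret form of [2]. See [15] for worst-case evidence at arbitrary moduli.

## 3 Learning Using Screened Labels

### Proposed Approach

False positives add variance to the update for each of the $K$ labels. However, a comparator of squared norm $D$ can serve only $O(D)$ labels. We therefore let a label cause updates only after the feedback has shown that it occurs. Let $\mathbf u_1,\dots,\mathbf u_K$ be the standard basis of $\mathbb R^K$.

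> **Algorithm 1: Screened Perceptron for Noisy Bandit Feedback (SPNBF)**
>
> **Parameters:** $\gamma=\Phi/T$, $\ g=\gamma/K$, $\ \xi=1/\beta+\sqrt{gVT}$, $\ \lambda=2\xi\ln(eK)$.
>
> **Initialize:** $W=0$, counters $C_1=\dots=C_K=0$, admitted set $\mathcal A=\emptyset$.
>
> For $t=1,\dots,T$:
> 1. Set $\hat y^t=\arg\max_j\mathbf w_j\cdot\mathbf x^t$.
> 2. With probability $1-\gamma$, predict $\hat y^t$ and go to the next round.
> 3. Otherwise predict a uniformly random $\tilde y^t\in[K]$ and receive $f_\rho^t$.
> 4. If $\tilde y^t\in\mathcal A$, add $h(f^t_\rho)(\mathbf u_{\tilde y^t}-\mathbf u_{\hat y^t})(\mathbf x^t)^\top$ to $W$.
> 5. Add $h(f^t_\rho)$ to $C_{\tilde y^t}$. If $C_{\tilde y^t}\ge\lambda$, add $\tilde y^t$ to $\mathcal A$.

Each round takes $O(Kd)$ arithmetic operations.

### Mistake Bound Analysis of SPNBF

We first show that frequent labels are admitted quickly and that rare labels stay out. Let $\mathcal A^t$ be the admitted set at the start of round $t$.

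**Lemma 2.** *Suppose that label $i$ occurs $n_i$ times in the sequence.*

*(a) The expected number of rounds with $y^t=i\notin\mathcal A^t$ is at most $3\lambda/(2g)$.*

*(b) If $gn_i\le\lambda/4$, then $i$ is ever admitted with probability at most $1/K$.*

**Theorem 3 (Mistake Bound).** *On every sequence, SPNBF satisfies $\mathbb E[M]\le8R_H+120\,\Phi\ln(eK)$.*

When $K\le D$, screening is unnecessary on separable data.

**Theorem 4 (Retuned RCNBF).** *Let $\Phi'$ be $\Phi$ with $\kappa$ replaced by $K$. On separable sequences, RCNBF with exploration rate $\Phi'/(3T)$ satisfies $\mathbb E[M]\le11\Phi'$.*

## 4 Limits of Learning Using Noisy Bandit Feedback

The lower bound rests on the following tradeoff. Suppose that a class has frequency $\eta$ and that the learner cannot recognize its examples. Each prediction of that label then yields information of order

$$\iota=\min\{\beta\eta,\ \eta^2/V\}\qquad(\iota=\beta\eta\text{ if }V=0).$$

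Not knowing which labels are in use, the learner needs about $K/\iota$ trials. The norm budget allows about $\kappa$ such classes at a time, renewed $D/\kappa$ times. Ignoring them costs $\kappa\eta T$ mistakes, and finding them costs $(D/\kappa)K/\iota$. These costs balance at $\Phi$. We now make this precise.

### Proposed Construction

Fix $\epsilon\in(0,1)$ and integers $K,D\in[T^\epsilon,T]$, with $T$ large. Put $\Lambda=T^{\epsilon/8}$. For an integer constant $c\ge5$, let $n=\lceil T^{5/c^2}\rceil$, and choose primes $q\in[n^c,2n^c]$ and $p\in[n^3q,2n^3q]$.

An *instance* is a matrix $Z\in\{0,\dots,q-1\}^{c\times(n+1)}$ with columns $Z_k$. Let $U$ be the uniform distribution on instances. For $\mathbf s\in\{-n,\dots,n\}^n$, define the integer vector

$$v_{\mathbf s}(Z)=Z_{n+1}-\sum_{k\le n}s_kZ_k .$$

Its entries have absolute value at most $(n^2+1)q<p/2$. Let $\nu_{\mathbf s}$ be the law of an instance whose rows are independent LWE samples modulo $q$ with secret $\mathbf s$. Under $\nu_{\mathbf s}$, the vector $v_{\mathbf s}(Z)$ always lies in

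$$\Sigma=\big\{\sigma\in q\mathbb Z^c+\{-n,\dots,n\}^c:\ \|\sigma\|_\infty\le(n^2+1)q\big\}.$$

Note that $|\Sigma|\le((2n^2+3)(2n+1))^c$.

Let $\bar z$ list the constant 1 and the entries of $Z$. The feature vector is $\mathbf x(Z)=\bar z\otimes\bar z/\zeta$, where $\zeta=1+c(n+1)q^2$, so $\|\mathbf x(Z)\|\le1$. We choose $c=c(\epsilon)$ so that, for large $T$,

$$1+|\Sigma|q^4\le\Lambda,\qquad \zeta^2(2+2cp^2)^2\le\Lambda. \tag{1}$$

This is possible because both left sides are $n^{O(c)}=T^{O(1/c)}$.

Call label $K$ the *default*. From the other labels form $G=\lfloor(K-1)/|\Sigma|\rfloor$ disjoint *slots* of size $|\Sigma|$. The labels in slot $J$ are written $(J,\sigma)$ with $\sigma\in\Sigma$. Set

$$m=\lfloor\kappa/\Lambda^7\rfloor,\qquad r=\lfloor D/\kappa\rfloor,\qquad T_0=\lfloor T/r\rfloor,\qquad \eta=\frac{\Phi}{\Lambda^6mT}.$$

Then $m\ge1$, $\ G\ge K/(2\Lambda)\ge2m$, and $m\eta\le\Lambda^{-6}\le1/2$.

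The sequence consists of $r$ independent *epochs* of $T_0$ rounds, each using its own block of coordinates. An epoch draws secrets $\mathbf s_1,\dots,\mathbf s_m\sim\chi^n$ and uniformly random distinct slots $J_1,\dots,J_m$. It then generates its examples independently:

- *Background:* with probability $1-m\eta$, draw $Z\sim U$ and give it the default label.
- *Group $i$:* with probability $\eta$ for each $i\in[m]$, draw $Z\sim\nu_{\mathbf s_i}$ and give it the label $(J_i,v_{\mathbf s_i}(Z))$.

The last $T-rT_0$ rounds are extra background examples of the last epoch.

**Lemma 5.** *The sequence has dimension $d\le\Lambda D/\kappa$, and it is separable with probability at least $1-1/T$.*

### Mistake Bound Analysis of the Construction

A reduction with LWE samples can generate the instances of a group, but it cannot compute their labels. The next lemma supplies a substitute. It retains all instances of one chosen class and spreads its false acceptances thinly over the whole space.

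**Lemma 6.** *There is an expected polynomial-time procedure $\mathrm{Test}(\sigma)$, for $\sigma\in\Sigma$, that uses an oracle of modulus $qp$, outputs an instance $Z$, and accepts or rejects. With either oracle, $Z\sim U$. Conditionally on $Z$ and on the secret, if there is one:*

*(a) With the LWE oracle, it accepts surely if $v_{\mathbf s}(Z)=\sigma$, and with probability at most $q^{4-c}$ otherwise.*

*(b) With the uniform oracle, it accepts with probability at most $q^{4-c}$.*

These bounds hold for every $Z$. They therefore remain useful when the learner chooses its label after seeing $Z$, and they let us charge the simulation error only to predictions in one slot.

**Lemma 7.** *Assume LWE, and fix $\epsilon$ and a polynomial-time learner. For all sufficiently large $T$, uniformly in $K,D,\rho_0,\rho_1$, the expected number of mistakes in each epoch is at least $m\eta T_0/40$.*

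**Theorem 8 (Lower Bound).** *Assume LWE, and fix $\epsilon\in(0,1)$ and a polynomial-time learner. For all sufficiently large $T$, all integers $K,D\in[T^\epsilon,T]$ and all noise rates, there is a separable sequence in dimension $d\le T^\epsilon D/\kappa$ on which*

$$\mathbb E[M]\ge T^{-\epsilon}\,\Phi .$$

The following corollaries use the assumptions of Theorem 8. "Optimal" means optimal among polynomial-time learners, up to a factor $T^\epsilon$ and logarithms.

**Corollary 8.1 (Low Noise Case, $\beta\ge1/2$).** *The optimal bound on separable data is*

$$\min\big\{T,\ \sqrt{KDT}+(KD\kappa\rho_0)^{1/3}T^{2/3}\big\}.$$

*The noise term takes over at $\rho_0\asymp\kappa^{-1}\sqrt{KD/T}$, and $\rho_1$ plays no role.*

**Corollary 8.2 (High Noise Case, $1/4\le\rho_0\le3/4$).** *The optimal bound on separable data is $\min\{T,(KD\kappa)^{1/3}(T/\beta)^{2/3}\}$. So the factor $\beta^{-1}$ in [1] can be improved to $\beta^{-2/3}$ and no further.*

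**Corollary 8.3 (Non-Separable Case).** *For an integer $0\le R\le T$, the optimal bound over sequences with $R_H\le R$ is $R+\Phi$.*

Some restriction on $K$ and $D$ is needed in Theorem 8, because for fixed $K,D$ and no noise the bound of [5] does not grow with $T$. The restriction on running time is also needed. Appendix A.10 recalls a standard inefficient learner that makes only $T^{O(\epsilon)}$ mistakes when $K,D,d\le T^\epsilon$ and $\beta$ is constant.

## 5 Conclusion and Future Work

We determined the polynomial-time mistake bound under noisy bandit feedback as a function of the horizon, the number of classes, the margin and both noise rates. The lower bound assumes LWE and loses a factor $T^\epsilon$. Our upper bound needs the noise rates, and it has coefficient 8 on $R_H$ where [1] has leading coefficient 1. We have not determined the optimal dependence on $K$ when that coefficient must equal 1, nor the optimal bound when $K$ or $D$ is subpolynomial in $T$.

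# Appendix

## A Proofs

Below, $\mathbb E_t$ denotes expectation given the rounds before $t$.

### A.1 Proof of Lemma 1

We have $|f_\rho-\rho_0|\le1$ and $\mathbb E[f_\rho\mid f]=\rho_0+\beta f$, which give the first two claims. Since $f_\rho^2=f_\rho$,

$$\mathbb E[(f_\rho-\rho_0)^2\mid f]=\rho_0(1-\rho_0)+\beta f(1-2\rho_0).$$

Dividing by $\beta^2$ gives the third. ∎

### A.2 Proof of Lemma 2

Let $X_t$ be the increment of $C_i$ in round $t$. Exploration does not depend on the state of the algorithm, so $X_t$ is independent of the earlier rounds. By Lemma 1,

$$|X_t|\le1/\beta\le\xi,\qquad \mathbb EX_t=g\,\mathbb I[y^t=i],\qquad \mathbb EX_t^2\le g\big(V+\mathbb I[y^t=i]/\beta\big).$$

(a) We always have $\sum_t\mathbb I[i\notin\mathcal A^t]X_t\le\lambda+1/\beta\le3\lambda/2$. The expectation of the left side is $g$ times the expected number of rounds with $y^t=i\notin\mathcal A^t$.

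(b) Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\mathbb E\exp\Big(\sum_t\frac{X_t}\xi\Big)\le\exp\Big(\frac{gn_i}\xi+\frac{gVT+gn_i/\beta}{\xi^2}\Big)\le\exp\Big(\frac{\lambda}{2\xi}+1\Big).$$

The increments have nonnegative means, so $\exp(C_i/\xi)$ is a submartingale. By Doob's inequality, $C_i$ reaches $\lambda$ with probability at most $\exp(1-\lambda/(2\xi))=1/K$. ∎

### A.3 Proof of Theorem 3

We may assume $\Phi<T$. Since $g=\Phi/(KT)$, the definition of $\Phi$ gives

$$\frac D{g\beta}\le\Phi,\qquad\frac{D\kappa VT}g\le\Phi^2. \tag{2}$$

*Few labels matter.* If at most one row of $W^*$ has norm below $1/4$, let $I=[K]$. Otherwise let $I$ index the rows of norm at least $1/4$. In both cases $|I|\le\min\{K,16D+1\}\le17\kappa$. If $y^t\notin I$, then row $y^t$ and some other row both have norm below $1/4$, so the hinge loss is at least $1/2$. Hence at most $2R_H$ rounds have $y^t\notin I$.

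*Rounds whose label is not admitted.* By (2) and $\kappa\le D$, we have $\kappa\xi/g\le2\Phi$. By Lemma 2(a), the expected number of rounds with $y^t\notin\mathcal A^t$ is at most

$$2R_H+17\kappa\cdot\frac{3\lambda}{2g}\le2R_H+102\,\Phi\ln(eK). \tag{3}$$

*Size of the admitted set.* Let $\alpha=\mathbb E|\mathcal A^{T+1}|$. At most $8gR_H/\lambda$ labels outside $I$ have $gn_i>\lambda/4$. So Lemma 2(b) gives $\alpha\le18\kappa+8gR_H/\lambda$. We claim that

$$\sqrt{2DVT\alpha/g}\le2R_H+7\Phi. \tag{4}$$

If $K\le D$, this follows from $\alpha\le K=\kappa$ and (2). If $D<K$, the left side is at most

$$6\Phi+4\sqrt{R_HDVT/\lambda}\le6\Phi+2R_H+2DVT/\lambda.$$

Since $\lambda\ge2\sqrt{gVT}$ and $\kappa=D$, the last term is at most $D\sqrt{VT/g}\le\Phi$. This proves (4).

*Rounds whose label is admitted.* Let $b_t=\mathbb I[y^t\in\mathcal A^t,\ \hat y^t\ne y^t]$ and $\mu=\mathbb E\sum_tb_t$. Let $H^t=W^{t+1}-W^t$. Lemma 1 gives

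$$\mathbb E_tH^t=gb_t(\mathbf u_{y^t}-\mathbf u_{\hat y^t})(\mathbf x^t)^\top,\qquad \mathbb E_t\|H^t\|_F^2\le2g\big(V|\mathcal A^t|+b_t/\beta\big).$$

The definition of the hinge loss yields $\mathbb E\langle W^*,W^{T+1}\rangle\ge g(\mu-R_H)$. The definition of $\hat y^t$ yields $\langle W^t,\mathbb E_tH^t\rangle\le0$, and hence $\mathbb E\|W^{T+1}\|_F^2\le2g(VT\alpha+\mu/\beta)$. By Cauchy–Schwarz, (2) and (4),

$$\mu\le R_H+\sqrt{2DVT\alpha/g}+\sqrt{2\Phi\mu}\le3R_H+8\Phi+\mu/2 .$$

Thus $\mu\le6R_H+16\Phi$. Adding (3) and the expected number $\gamma T=\Phi$ of exploration rounds proves the theorem. ∎

### A.4 Proof of Theorem 4

RCNBF draws $\tilde y^t$ from $P^t(i)=(1-\gamma)\mathbb I[i=\hat y^t]+\gamma/K$ and uses the update

$$H^t=\Big(\frac{h(f^t_\rho)}{P^t(\tilde y^t)}\,\mathbf u_{\tilde y^t}-\mathbf u_{\hat y^t}\Big)(\mathbf x^t)^\top .$$

Its conditional mean is $(\mathbf u_{y^t}-\mathbf u_{\hat y^t})(\mathbf x^t)^\top$. The cross term in $\|H^t\|_F^2$ has nonpositive mean. So Lemma 1 and $\gamma\le1/3$ give

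$$\mathbb E_t\|H^t\|_F^2\le1+\sum_i\frac{V+\mathbb I[i=y^t]/\beta}{P^t(i)}\le\frac{K^2V}\gamma+\frac3\beta+\frac K{\gamma\beta}\,\mathbb I[\hat y^t\ne y^t].$$

Assume $\Phi'<T$, and let $\mu=\mathbb E\sum_t\mathbb I[\hat y^t\ne y^t]$. The last step of A.3 now gives

$$\mu\le\sqrt{\frac{DK^2VT}\gamma}+\sqrt{\frac{3DT}\beta}+\sqrt{\frac{DK\mu}{\gamma\beta}}\le2\sqrt3\,\Phi'+\sqrt{3\Phi'\mu}.$$

Hence $\mu\le10\Phi'$, and $\mathbb E[M]\le\mu+\gamma T\le11\Phi'$. ∎

### A.5 Proof of Lemma 5

Each block has dimension at most $\zeta^2\le\Lambda$, which gives the bound on $d$. Within an epoch, assign the following scores:

- the default label has score $1$;
- label $(J_i,\sigma)$ has score $2-2\|v_{\mathbf s_i}(Z)-\sigma\|^2$;
- every other label has score $0$.

Each score is a polynomial of degree at most two in $Z$, whose coefficients have absolute sum at most $2+2cp^2$. By (1), it equals $\mathbf w\cdot\mathbf x(Z)$ for some $\mathbf w$ with $\|\mathbf w\|^2\le\Lambda$. An epoch has $1+m|\Sigma|\le m\Lambda$ nonzero score polynomials. Hence $\|W^*\|_F^2\le rm\Lambda^2\le D$.

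By integrality, the score of $(J_i,\sigma)$ is $2$ if $v_{\mathbf s_i}(Z)=\sigma$ and at most $0$ otherwise. So an example has zero hinge loss unless $v_{\mathbf s_i}(Z)\in\Sigma$ for a group $i$ of its epoch that did not generate it.

The secrets within each epoch are distinct except with probability at most $T^22^{-n}$. Suppose that they are distinct, and that group $i$ did not generate $Z$. Then $v_{\mathbf s_i}(Z)$ is uniform modulo $q$. This is clear for a background example. For an example of group $i'$, it holds because $\mathbf s_{i'}-\mathbf s_i$ is nonzero modulo the prime $q$. Therefore

$$\Pr[v_{\mathbf s_i}(Z)\in\Sigma]\le|\Sigma|q^{-c}\le\Lambda T^{-5}.$$

A union bound over $T$ rounds and $m\le T$ groups completes the proof. ∎

### A.6 Proof of Lemma 6

*A nearly uniform hash.* Let $a=c-4$, and let $z$ be uniform on $\{0,\dots,q-1\}^c$. For $B\in\mathbb F_p^{a\times c}$, put $\psi_B(y)=p^a\Pr[Bz=y]$. Call $B$ *good* if $\psi_B(y)\le1+1/n$ for all $y\in\mathbb F_p^a$. We show that at least half of all matrices are good.

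Let $\phi(\omega)=\mathbb E\exp(2\pi\mathrm i\,\omega\cdot z/p)$ for $\omega\in\mathbb F_p^c$. Fourier inversion gives

$$\max_y\psi_B(y)\le1+\sum_{u\in\mathbb F_p^a\setminus\{0\}}|\phi(B^\top u)|. \tag{5}$$

The function $\phi$ is a product of $c$ normalized geometric sums. At a frequency $k$ with $0<|k|<p/2$, such a factor has modulus at most $p/(2q|k|)$. Its average modulus over $\mathbb F_p$ is therefore at most $1/p+(\ln p)/q\le2(\ln p)/q$.

For uniform $B$ and $u\ne0$, the vector $B^\top u$ is uniform. So, for large $n$, the sum in (5) has expectation at most

$$p^a\Big(\frac{2\ln p}q\Big)^c\le\frac{(4n^3\ln p)^c}{q^4}\le\Big(\frac{4\ln p}n\Big)^c\le\frac1{2n}.$$

Markov's inequality proves the claim.

*The procedure.*

1. Draw a uniformly random good $B$.
2. Take $a$ oracle samples and reduce them modulo $p$. This gives $Y\in\mathbb F_p^{a\times n}$, with columns $Y_k$, and $\mathbf b\in\mathbb F_p^a$. Keep them with probability $\prod_{k\le n}\frac{\psi_B(Y_k)}{1+1/n}$. Otherwise repeat this step.
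3. For each $k\le n$, draw $Z_k$ uniformly among the $z\in\{0,\dots,q-1\}^c$ with $Bz=Y_k$. Draw $Z_{n+1}$ uniformly.
4. Accept if $BZ_{n+1}-\mathbf b-B\sigma\in\{-n,\dots,n\}^a$ modulo $p$.

Since $c$ is constant, the required tables can be computed by enumeration in polynomial time. Each trial of step 2 succeeds with probability $(1+1/n)^{-n}\ge1/e$.

*Correctness.* Given $B$, the kept columns $Y_k$ are independent and have the law of $Bz$. Hence $Z\sim U$, independently of $B$.

With the LWE oracle, $\mathbf b=Y\mathbf s+\mathbf e$. Step 2 inspects only $Y$, so $\mathbf e$ is independent of $(B,Z)$. The vector in step 4 equals

$$B\big(v_{\mathbf s}(Z)-\sigma\big)-\mathbf e .$$

If $v_{\mathbf s}(Z)=\sigma$, the procedure accepts. Otherwise $v_{\mathbf s}(Z)-\sigma$ is nonzero modulo $p$, because its entries have absolute value below $p$. An unconditioned uniform $B$ would then lead to acceptance with probability $((2n+1)/p)^a$. Conditioning on goodness at most doubles this, and $2((2n+1)/p)^a\le q^{-a}$.

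With the uniform oracle, $\mathbf b$ is uniform and independent of $(B,Z)$. The acceptance probability is then $((2n+1)/p)^a\le q^{-a}$. ∎

### A.7 Proof of Lemma 7

Suppose that for infinitely many $T$, some choice of parameters and some epoch have fewer than $m\eta T_0/40$ expected mistakes. We build a distinguisher for modulus $qp$, with these choices hard-wired. Since $T\le n^{c^2/5}$, polynomial size in $T$ is polynomial size in $n$.

Write $\mathbf s=\mathbf s_1$ and $J=J_1$ for this epoch. We draw the learner's random tape in advance. Given the past, its next prediction is then a function $\pi(Z)$ of the next instance.

**Step 1: Two games.** The *real game* is the epoch as constructed. The *blank game* differs only in the examples of group 1: their instances are drawn from $U$, and every prediction on them is treated as wrong.

In either game, a round is *flagged* if it belongs to group 1 and the prediction is outside $J$. The *record* of a round consists of $Z$, $f_\rho$ and the flag. Put

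$$S=\lceil20m\eta T_0\rceil,\qquad N=\lceil20S/G\rceil .$$

We stop after $S$ non-default predictions, or $N$ predictions in $J$, or $T_0$ rounds, whichever comes first. Let $\mathcal E$ be the event that, by then, there have been $S$ non-default predictions or at least $\eta T_0/4$ flagged rounds.

We need two estimates. Since $D\le T$, we have $\Phi\ge D$. Up to absolute constants,

$$\eta\asymp\frac{\Lambda\Phi}{\kappa T},\qquad \eta T_0\asymp\frac{\Lambda\Phi}D,\qquad S\asymp\frac{\kappa\Phi}{\Lambda^6D}.$$

First, this shows that $\eta T_0\to\infty$. Second, using $\iota\le\eta\le\Lambda^{-6}$ and $G\ge K/(2\Lambda)$,

$$\Lambda^2\iota N\le\Lambda^{-4}+O\Big(\min\Big\{\frac{\beta\Phi^2}{\Lambda^2KDT},\ \frac{\Phi^3}{\Lambda KD\kappa VT^2}\Big\}\Big)=O(1/\Lambda). \tag{6}$$

The last equality follows from the definition of $\Phi$.

**Step 2: The event $\mathcal E$ separates the games.** In the real game, a non-default prediction is either a mistake or falls on a non-background round. So the expected number of such predictions is at most $2m\eta T_0$. Every flagged round is a mistake on group 1. The groups are exchangeable, so the expected number of flags is at most $\eta T_0/40$. Markov's inequality gives

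$$\Pr\nolimits_{\rm real}[\mathcal E]\le0.2 .$$

Now run the blank game for all $T_0$ rounds. Its instances, predictions and feedback do not depend on $J$. Given all of these, the group memberships and $J_2,\dots,J_m$, the slot $J$ is uniform among at least $G/2$ slots. The event $\mathcal E$ occurs unless one of the following does.

- At least $N$ of the first $S$ non-default predictions (or of all of them, if there are fewer) lie in $J$. This has probability at most $2S/(GN)\le0.1$.
- Fewer than $\eta T_0/2$ rounds belong to group 1. By Chebyshev's inequality, this has probability at most $4/(\eta T_0)=o(1)$.
- More than $\eta T_0/4$ rounds of group 1 have a prediction in $J$. This has probability at most $8/G=o(1)$.

Hence $\Pr_{\rm blank}[\mathcal E]\ge0.9-o(1)$.

**Step 3: The simulator.** The simulator generates the earlier epochs, all slots, and $\mathbf s_2,\dots,\mathbf s_m$ by itself. It uses its oracle only for group 1.

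Let $\nu_{\mathbf s,\sigma}$ be the unnormalized restriction of $\nu_{\mathbf s}$ to $\{v_{\mathbf s}=\sigma\}$. Let $\mathbf e_\sigma\in\{-n,\dots,n\}^c$ be the residue of $\sigma$ modulo $q$. Then

$$\nu_{\mathbf s,\sigma}(Z)=w_\sigma\,U(Z)\,\mathbb I[v_{\mathbf s}(Z)=\sigma],\qquad w_\sigma=q^c\chi^c(\mathbf e_\sigma)\le q^c .$$

The weight $w_\sigma$ does not depend on $\mathbf s$. Define

$$\tilde\nu_\sigma(Z)=w_\sigma\Pr[\mathrm{Test}(\sigma)\text{ outputs }Z\text{ and accepts}].$$

By Lemma 6, pointwise,

$$0\le\tilde\nu_\sigma-\nu_{\mathbf s,\sigma}\le q^4U\ \ \text{(LWE oracle)},\qquad 0\le\tilde\nu_\sigma\le q^4U\ \ \text{(uniform oracle)}. \tag{7}$$

Let $\tilde\nu$ be the law of $c$ oracle samples reduced modulo $q$. It equals $\nu_{\mathbf s}$ with the LWE oracle and $U$ with the uniform oracle.

In either game, let $F_j$ be the law that the record would have if the prediction were fixed to $j$. The background and groups $2,\dots,m$ contribute a part that the simulator can sample directly. Group 1 contributes $\eta$ times the following measure on instances. The first two rows are flagged and the last two are not.

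| Prediction and feedback | Real game | Blank game | Simulator |
|---|---|---|---|
| $j\notin J$, $f_\rho=1$ | $\rho_0\nu_{\mathbf s}$ | $\rho_0U$ | $\rho_0\tilde\nu$ |
| $j\notin J$, $f_\rho=0$ | $(1-\rho_0)\nu_{\mathbf s}$ | $(1-\rho_0)U$ | $(1-\rho_0)\tilde\nu$ |
| $j=(J,\sigma)$, $f_\rho=1$ | $\rho_0\nu_{\mathbf s}+\beta\nu_{\mathbf s,\sigma}$ | $\rho_0U$ | $\rho_0\tilde\nu+\beta\tilde\nu_\sigma$ |
| $j=(J,\sigma)$, $f_\rho=0$ | $\rho_1\nu_{\mathbf s}+\beta\sum_{\sigma'\ne\sigma}\nu_{\mathbf s,\sigma'}$ | $\rho_1U+\beta U$ | $\rho_1\tilde\nu+\beta U+\beta\sum_{\sigma'\ne\sigma}\tilde\nu_{\sigma'}$ |

Using the last column defines a finite measure $\tilde F_j$ on records. We compare it with the real game when the oracle is LWE, and with the blank game when the oracle is uniform. In both cases, (1) and (7) show that $\tilde F_j=F_j$, except for $j\in J$ on unflagged records, where

$$0\le\tilde F_j(Z,f_\rho)-F_j(Z,f_\rho)\le\beta\eta\Lambda\,U(Z). \tag{8}$$

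The measure $\tilde F_j$ is a weighted sum of the output laws of efficient procedures, where a rejection by Test counts as no output. The weights are known and sum to at most $C=1+|\Sigma|q^c$. So the simulator can output each record with probability $\tilde F_j/C$, and nothing otherwise.

To simulate a round, it picks $j\in[K]$ uniformly and runs this procedure. If a record is produced, it runs the learner from its saved state on $\mathbf x(Z)$. If $\pi(Z)=j$, it keeps the record and passes $f_\rho$ to the learner. In all other cases it rewinds the learner and tries again.

Since $\tilde F_j\ge F_j$, each trial succeeds with probability at least $1/(KC)$. The kept record has law proportional to $\tilde F_{\pi(Z)}(Z,\cdot)$. In the corresponding game, the record has law $F_{\pi(Z)}(Z,\cdot)$.

**Step 4: The simulation is accurate.** Let $F$ be a probability mass function and $\Delta\ge0$. We have $\ln(1+x)\le x$ and $x-\ln(1+x)\le\min\{x,x^2\}$ for $x\ge0$. Therefore

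$$\mathrm{KL}\Big(F\,\Big\|\,\frac{F+\Delta}{1+\sum\Delta}\Big)=\ln\Big(1+\sum\Delta\Big)-\sum_{F>0}F\ln\Big(1+\frac\Delta F\Big)\le\sum\min\Big\{\Delta,\frac{\Delta^2}F\Big\}, \tag{9}$$

where the minimum is read as $\Delta$ when $F=0$.

Apply (9) to one round, conditionally on the past and on all secrets and slots. By (8), only instances with $\pi(Z)\in J$ contribute. For such an instance, the background alone gives mass at least $\rho_0U(Z)/2$ to feedback 1, and at least $(1-\rho_0)U(Z)/2$ to feedback 0. So its contribution is at most

$$U(Z)\min\Big\{2\beta\eta\Lambda,\ 2(\beta\eta\Lambda)^2\Big(\frac1{\rho_0}+\frac1{1-\rho_0}\Big)\Big\}\le2\Lambda^2\iota\,U(Z).$$

In both games, each instance has probability at least $U(Z)/2$. The divergence in this round is therefore at most

$$4\Lambda^2\iota\cdot\Pr\nolimits_{\rm game}[\text{the prediction lies in }J\mid\text{past}].$$

A stopped game has at most $N$ predictions in $J$. By the chain rule, the divergence from the stopped game to its simulation is at most $4\Lambda^2\iota N$. This is $o(1)$ by (6). By Pinsker's inequality, their total variation distance is $o(1)$.

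**Step 5: The distinguisher.** The simulator knows $J$, the predictions and the flags, so it can report whether $\mathcal E$ occurred. By Steps 2 and 4, it reports $\mathcal E$ with probability at most $0.2+o(1)$ with the LWE oracle, and at least $0.9-o(1)$ with the uniform oracle.

Cutting off its loops after polynomially many trials and rounding its probabilities to polynomially many bits changes these values by $o(1)$. We obtain polynomial-size circuits with advantage at least $1/2$ for infinitely many $n$. This contradicts LWE. ∎

### A.8 Proof of Theorem 8

We have $rT_0\ge T/2$. By Lemma 7, the expected number of mistakes on the random sequence is at least $m\eta T/80=\Phi/(80\Lambda^6)$. By Lemma 5, non-separable sequences contribute at most 1 to this expectation. Hence some fixed separable sequence has

$$\mathbb E[M]\ge\frac\Phi{80\Lambda^6}-1\ge\frac\Phi{\Lambda^8}=T^{-\epsilon}\Phi .$$

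The second inequality holds for large $T$, because $\Phi\ge D\ge\Lambda^8$. ∎

### A.9 Proofs of the Corollaries

By Theorems 3 and 8, the optimal bound on separable data is $\Phi$.

For Corollary 8.1, $\beta\ge1/2$ implies $V\asymp\rho_0$. Equating the two terms of $\Phi$ gives the threshold.

For Corollary 8.2, $V\asymp\beta^{-2}$. With $x=KD/(\beta T)$, the two terms are $T\sqrt x$ and, up to a constant, $T(x\kappa/\beta)^{1/3}$. The second dominates when $x\le1$, and both are $\Omega(T)$ otherwise.

For Corollary 8.3, it remains to force $R/2$ mistakes. Present $\mathbf x=0$ with independent uniform labels for $R$ rounds. Then repeat one unit vector with a fixed label. A comparator of norm 1 has hinge loss $R$, and every learner makes at least $R/2$ mistakes in expectation. ∎

### A.10 Learners With Unlimited Time

This is a standard Bayesian argument. Take a $1/3$-net of the Frobenius ball of radius $\sqrt D$, of size at most $(1+6\sqrt D)^{Kd}$. On a separable sequence, some point of the net classifies every example correctly. Start from the uniform prior on the net, and always predict the label with the largest posterior mass $\theta\ge1/K$.

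In every round, the expected change in the log-posterior of the correct classifier is a KL divergence, so it is nonnegative. On a mistake it equals

$$\mathrm{KL}\big(\mathrm{Ber}(\rho_0)\,\|\,\mathrm{Ber}(\rho_0+\beta\theta)\big)\ge2\beta^2/K^2.$$

A log-posterior is never positive. Hence $\mathbb E[M]\le K^3d\ln(1+6\sqrt D)/(2\beta^2)$. ∎
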